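# The Exact Minimax Risk of Pointwise Sub-data Selection in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regression in a reproducing kernel Hilbert space (RKHS) with Gaussian noise when the prediction at each test point may use only $n$ of $N$ responses, chosen for that point. We determine the best attainable integrated mean squared error, including its constant, and a rule that attains it. For any kernel, design and noise level, the minimax risk over priors with bounded mean squared RKHS norm equals the value of a Gaussian process design game. Adapting the selection to the responses gains nothing under this criterion. For bounded kernels and a fixed signal-to-noise ratio, a convex program gives this value within a factor $1+O(n^{-1/5})$, uniformly in $N$, the kernel and the design.

For the RKHS ball we prove analogues of Pinsker's theorem in two models. For Sobolev kernels of smoothness $s$ on the $d$-dimensional torus with uniform design, sub-data are fully efficient if and only if $n/N^{2s/(2s+d)}\to\infty$. When $s>2$ and this ratio has a finite positive limit, no estimator based on the $n$ nearest neighbours is efficient. If the limit is small, the loss is exponential in $d$. For Gaussian features with polynomial eigenvalue decay and $\log N\le\sqrt n$, the selected responses are worth an explicit number of random ones, asymptotic to $2n\log(N/n)$ when $N/n\to\infty$.

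## 1 Introduction

Kernel regression on a large sample is expensive, and the usual remedies approximate one global fit. Examples are the Nyström method (Williams & Seeger, 2001), divide-and-conquer (Zhang et al., 2015) and FALKON (Rudi et al., 2017). Sub-data selection instead discards most of the observations. In parametric models, its theory identifies the selection with the smallest asymptotic variance (Wang et al., 2018; 2019; Pronzato & Wang, 2021). Vayness & Sangnier (2026) obtain such a result for a global RKHS estimator whose regularization parameter has a positive limit.

Anonymous (n.d.), the starting point of this paper, proposes selecting different sub-data for each test point. Clusters of observations are sampled in proportion to the absolute values of their ridge regression weights at that point. Under a growth condition on weighted moments of the eigenfunctions, that paper states rates between the random sampling rate and $n^{-1}$. Its sampling weights minimize the variance of one particular estimator, and it gives no lower bound over selection rules.

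Related rules appear in local Gaussian process approximation (Gramacy & Apley, 2015), active local learning (Backurs et al., 2020) and transductive active learning (Hübotter et al., 2024). Stein et al. (2004) and Gramacy & Apley (2015) observed that some distant points can be more useful than additional near ones.

We ask which selection is optimal among all rules. Rates cannot answer this, because rules with the same rate can differ in efficiency by an arbitrarily large factor. We therefore look for the exact risk. With full data this is the subject of Pinsker's theorem (Pinsker, 1980; Nussbaum, 1985; Efromovich, 1996). To our knowledge, no counterpart is available when the sub-data depend on the test point.

Our first two theorems treat an arbitrary fixed design. Theorem 1 identifies the minimax Bayes risk exactly, in finite samples. For bounded kernels and positive noise, Theorem 2 shows that a convex program and a sampling algorithm attain it up to a vanishing relative error. The optimal allocation thresholds a posterior covariance. Theorems 3 to 5 give the exact asymptotic minimax risk over the RKHS ball for Sobolev kernels and Gaussian features, and quantify the inefficiency of nearest neighbours.

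Several ingredients are classical:

- The minimax Bayes method is described by Johnstone (2019), and Mathé (1993) proved a minimax principle for randomized algorithms.
- Adaptive sampling does not help against a fixed Gaussian prior (see Wasilkowski, 1986), although it can help randomized algorithms on non-Hilbert balls (Heinrich, 2024). Song (2026) treats deterministic rules with noiseless labels.
- Threshold conditions for bounded design measures go back to Wynn (1982).
- Our estimator is a difference estimator from survey sampling (Särndal et al., 1992).

Section 2 describes the model and the method, and Section 3 states the theorems. Section 4 compares efficiencies and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Sub-data Selection in Reproducing Kernel Hilbert Spaces

Let
$$y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,N,$$
with independent $N(0,\sigma^2)$ errors. The function $f_0$ belongs to the separable RKHS $\mathscr H_K$ of a measurable kernel $K$. Its norm is $\|\cdot\|$, and $\varphi(x)=K(x,\cdot)$. Test points follow a distribution $\pi$ with $\int K(x,x)\,d\pi<\infty$. The covariates are fixed until Section 3.2. We take $K$, $\pi$, $\sigma$ and a radius $r>0$ as known.

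A *rule with budget* $n\le N$ receives a test point $x$ and all covariates. It reads at most $n$ responses and returns $\hat f(x)$. It may randomize, and each choice may depend on the responses already read. Every response that influences $\hat f(x)$ is counted, including any used for tuning. Put
$$\mathrm{IMSE}(f_0)=\int\mathbb E\{\hat f(x)-f_0(x)\}^2\,d\pi(x).$$
The minimax risk and the minimax Bayes risk are
$$\mathcal R=\inf_{\text{rules}}\ \sup_{\|f_0\|\le r}\mathrm{IMSE}(f_0),\qquad 
\mathcal B=\inf_{\text{rules}}\ \sup_{\Pi:\ \mathbb E_\Pi\|f_0\|^2\le r^2}\mathbb E_\Pi\,\mathrm{IMSE}(f_0).$$
Clearly $\mathcal R\le\mathcal B$. Any guarantee of the familiar form "$\mathrm{IMSE}(f_0)\le\gamma\|f_0\|^2+v$ for all $f_0$" must satisfy $\gamma r^2+v\ge\mathcal B$.

Let $\mathcal S$ be the set of positive operators $\Sigma$ on $\mathscr H_K$ with $\operatorname{tr}\Sigma\le r^2$. Let $\mathcal S_m$ contain those that also satisfy $\Sigma\preceq (r^2/m)I$. For $w\in\mathbb R^N$ put
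$$\Delta_{x,w}=\varphi(x)-\sum_i w_i\varphi(X_i).$$
Under the prior $N(0,\Sigma)$, the posterior variance of $f_0(x)$ given the responses in a set $S$ is
$$v_\Sigma(x,S)=\min_{\operatorname{supp}w\subset S}\big\{\langle\Delta_{x,w},\Sigma\Delta_{x,w}\rangle+\sigma^2|w|^2\big\}.$$
The Bayes risk of the best local design is
$$\Gamma(\Sigma)=\int\min_{|S|=n}v_\Sigma(x,S)\,d\pi(x).$$

### 2.1 Proposed Method

Consider the prediction $\sum_i w_iy_i$. If $y_i$ is read with probability $p_i$ and reweighted by $1/p_i$, the noise contributes variance $\sigma^2\sum_i w_i^2/p_i$. With $0/0=0$, define
$$Q_n(w)=\min\Big\{\sum_i w_i^2/p_i:\ 0\le p_i\le1,\ \sum_ip_i\le n\Big\}.$$
This is the square of the $n$-support norm (Argyriou et al., 2012). The minimum is attained by $p_i=\min(1,c|w_i|)$ for a suitable $c$.

Anonymous (n.d.) optimizes the allocation with $w$ fixed at the ridge weights. We optimize both. For a family $W=(w(x))_x\in L^2(\pi;\mathbb R^N)$, put
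$$F(W,\Sigma)=\int\big\{\langle\Delta_{x,w(x)},\Sigma\Delta_{x,w(x)}\rangle+\sigma^2Q_n(w(x))\big\}\,d\pi(x),$$
and define
$$\Phi=\min_W\max_{\Sigma\in\mathcal S}F(W,\Sigma)=\min_W\{r^2\gamma(W)+\sigma^2V(W)\},\tag{1}$$
where
$$\gamma(W)=\sup_{\|f\|\le1}\int\langle f,\Delta_{x,w(x)}\rangle^2d\pi,\qquad V(W)=\int Q_n(w(x))\,d\pi .$$
The program is convex. For finitely many test points it is a semidefinite program that involves only kernel values.

To respect the budget exactly we use pivotal sampling (Deville & Tillé, 1998; Srinivasan, 2001). Given $q\in[0,1]^N$ with $\sum q_i\le n'$ for an integer $n'$, it produces $\delta\in\{0,1\}^N$ with
$$\mathbb E\delta_i=q_i,\qquad \sum_i\delta_i\le n',\qquad \operatorname{Var}\Big(\sum_ic_i\delta_i\Big)\le2\sum_ic_i^2q_i.\tag{2}$$
For the last bound, add a dummy unit so that $\sum q_i$ is an integer. The sample size is then fixed and the covariances are nonpositive, so the covariance matrix is diagonally dominant.

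**Algorithm 1** (Minimax pointwise sub-data selection)

1. **Weights.** Solve (1), and let $p(x)$ attain $Q_n(w(x))$. If $W=0$, return $0$. Put $n_0=\lceil n^{4/5}\rceil$, $n_1=n-2n_0$ and $p'(x)=(n_1/n)p(x)$.
2. **Importance.** Let $\mu_i\propto\int w_i(x)^2/p_i'(x)\,d\pi(x)$ with $\sum\mu_i=1$. Put $J=\{i:\mu_i>1/n_0\}$.
3. **Pilot.** Draw $P\subset J^c$ by pivotal sampling with probabilities $n_0\mu_i$. With $T=\sum_{i\notin J}\mu_i\varphi(X_i)\otimes\varphi(X_i)$, set
$$\tilde f=(T+n_0^{-1/2}I)^{-1}\,n_0^{-1}\sum_{i\in P}y_i\varphi(X_i).$$
4. **Selection at $x$.** For $i\in J$ put $q_i=\delta_i=1$. For $i\notin J$ put $q_i=p'_i(x)$, and draw $(\delta_i)$ by pivotal sampling, independently of $P$.
5. **Prediction.** Return
$$\hat f(x)=\sum_i w_i(x)\big[\tilde f(X_i)+\delta_i\{y_i-\tilde f(X_i)\}/q_i\big].$$

The algorithm reads at most $|J|+|P|+n_1\le n$ responses.

## 3 Theoretical Justification

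### 3.1 Exact Risk for Every Kernel and Design

*Theorem* 1. For every kernel, design and test distribution as in Section 2, every $n\le N$ and every $\sigma\ge0$,
$$\mathcal B=\max_{\Sigma\in\mathcal S}\Gamma(\Sigma).$$
The infimum defining $\mathcal B$ is unchanged if it is restricted to randomized rules that select without looking at the responses and predict linearly in them. Moreover, $\mathcal B/15\le\mathcal R\le\mathcal B$. There are absolute constants $\kappa_m\to1$ such that $\mathcal R\ge\kappa_m\Gamma(\Sigma)$ for all $\Sigma\in\mathcal S_m$.

Theorem 1 includes noiseless data. It says that optimal selection is local Gaussian process design, carried out under a least favourable covariance that generally differs from $K$. The next theorem removes the search over subsets.

*Theorem* 2. Assume $\sigma>0$ and $\sup_xK(x,x)\le1$. There are absolute constants $C$ and $n_*$ such that the following hold for $n_*\le n\le N$.

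(a) We have
$$\Phi\le\mathcal B\le\{1+C(1+r/\sigma)n^{-1/5}\}^2\,\Phi,$$
and Algorithm 1 achieves the upper bound.

(b) The function $F$ has a saddle point $(W^*,\Sigma^*)$. If $\Sigma^*\in\mathcal S_m$, then $\mathcal R\ge\kappa_m\Phi$.

(c) Let $C_x=\Sigma^*\Delta_{x,w^*(x)}$, and let $p^*(x)$ attain $Q_n(w^*(x))$. For $\pi$-almost every $x$ there is a threshold $\tau_x$ such that
$$p_i^*(x)=\begin{cases}1,&|C_x(X_i)|>\tau_x,\\0,&|C_x(X_i)|<\tau_x,\end{cases}\qquad w_i^*(x)=p_i^*(x)\,C_x(X_i)/\sigma^2 .$$

The relative error in (a) does not depend on $N$, the design or the dimension. General rounding results for optimal designs instead require $n$ to exceed a multiple of the dimension (Allen-Zhu et al., 2021).

By (b), $\mathcal R\sim\Phi$ whenever $n\to\infty$, $r/\sigma$ is bounded and $\|\Sigma^*\|_{\rm op}/r^2\to0$. Some such condition is needed. For $K\equiv1$ the problem is that of a bounded normal mean, where $\mathcal B/\mathcal R$ can be about $1.25$ (Donoho et al., 1990).

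In (c), $C_x(X_i)$ is the posterior covariance of $f_0(x)$ and $f_0(X_i)$ when each $y_j$ has noise variance $\sigma^2/p_j^*(x)$. The optimal allocation keeps the points where this covariance is largest in absolute value, and it randomizes only among ties.

### 3.2 Exact Asymptotics for Sobolev Kernels

From now on $X_1,\dots,X_N$ are i.i.d. from $\pi$, and the IMSE also averages over them. The constants $r,\sigma>0$ are fixed, and $\mathcal R(n,N)$ is the minimax risk over the ball.

Let $\pi$ be uniform on the torus $[0,1)^d$, and let
$$K(x,x')=\sum_{j\in\mathbb Z^d}\lambda_je^{2\pi i\,j\cdot(x-x')},\qquad \lambda_j=\lambda_{-j}>0,\qquad \lambda_j|2\pi j|^{2s}\to1,\qquad s>d/2.$$
After scaling, this includes the periodic Matérn kernels. For real $G\in L^2(\mathbb R^d)$ with Fourier transform $\hat G(\omega)=\int G(z)e^{-i\omega\cdot z}dz$, define
$$b(G)=\operatorname*{ess\,sup}_{\omega}\frac{|1-\hat G(\omega)|}{|\omega|^s},\qquad 
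Q_t(G)=\inf\Big\{\int\frac{G^2}{u}:\ 0\le u\le1,\ \int u\le t\Big\}.$$
For $0<t\le\infty$ put
$$\Psi(t)=\inf_G\{r^2b(G)^2+\sigma^2Q_t(G)\}.$$
The value $\Psi(\infty)$ is Pinsker's constant.

*Theorem* 3. In this model, as $n\to\infty$, uniformly in $N\ge n$,
$$\mathcal R(n,N)\sim N^{-2s/(2s+d)}\,\Psi\big(n/N^{2s/(2s+d)}\big).$$
The function $\Psi$ is convex and nonincreasing. It satisfies $\Psi(t)>\Psi(\infty)$ for finite $t$, $\Psi(t)\to\Psi(\infty)$ as $t\to\infty$, and $t\Psi(t)\to\sigma^2$ as $t\to0$. In particular:

- $\mathcal R(n,N)\sim\sigma^2/n$ if $n/N^{2s/(2s+d)}\to0$;
- $\mathcal R(n,N)\sim\mathcal R(N,N)$ if and only if $n/N^{2s/(2s+d)}\to\infty$.

The ordered eigenvalues decay as $j^{-k}$ with $k=2s/d$, so the critical budget is $N^{k/(k+1)}$. This is the budget that Anonymous (n.d.) proposes in its most favourable case. Theorem 3 shows that any fixed multiple of it loses efficiency. Below it, the selected responses are asymptotically as informative as $n$ repeated measurements at the test point itself.

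Let $\mathcal R_{\rm NN}(n,N)$ be the minimax risk over all estimators, linear or not, that read the responses of the $n$ nearest neighbours of $x$.

*Theorem* 4. In the same model assume $s>2$, and let $q$ be the largest integer with $2q<s$. If $n/N^{2s/(2s+d)}\to t\in(0,\infty)$ as $N\to\infty$, then
$$\liminf\frac{\mathcal R_{\rm NN}(n,N)}{\mathcal R(n,N)}\ge\rho(t)>1,\qquad\text{where}\qquad\liminf_{t\to0}\rho(t)\ge\binom{q+d/2}{q}^2 .$$

Since $s>d/2$, the last factor grows at least exponentially in $d$. Nearest neighbours must cancel the bias inside a small ball, which requires large weights of both signs. For small $t$, a nearly optimal rule instead spends a small share of its budget on distant points with small weights. This gives a minimax explanation of the observations of Stein et al. (2004) and Gramacy & Apley (2015).

### 3.3 Exact Asymptotics for Gaussian Features

Let $x=(x_j)_{j\ge1}$ have independent standard normal coordinates under $\pi$. Let $K(x,x')=\sum_j\lambda_jx_jx'_j$, with $\lambda_j\asymp j^{-k}$ and $k>1$. For a standard normal $Z$, define $z_p$ by $\mathbb P(|Z|\ge z_p)=p$, and put
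$$L(p)=\mathbb E\big[Z^2;\,|Z|\ge z_p\big].$$
Pinsker's risk for sample size $M$ is
$$\mathcal P(M)=\frac{\sigma^2}{M}\sum_j\ell_j,\qquad \ell_j=\big(1-\sqrt{\gamma/\lambda_j}\big)_+,$$
where $\gamma$ solves $r^2\gamma=(\sigma^2/M)\sum_j\ell_j(1-\ell_j)$.

*Theorem* 5. In this model, if $n\to\infty$, $n\le N$ and $\log N\le\sqrt n$, then
$$\mathcal R(n,N)\sim\mathcal P(M),\qquad M=N\,L(n/N).$$

The proof selects essentially the $n$ points $x'$ with the largest values of $|\sum_j\ell_jx_jx'_j|$. If $N/n\to\infty$, then $M\sim2n\log(N/n)$. The eigenvalue decay can be the same as in Theorem 3, yet the gain in effective sample size is now logarithmic. Eigenvalue decay alone therefore does not determine the value of pointwise selection.

## 4 Efficiency Comparison

The numbers below are evaluations of the limiting formulas, not simulation results.

**Table 1.** The factor in Theorem 4 for the periodic Matérn-3/2 kernel, for which $s=(d+3)/2$.

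| $d$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| $\binom{q+d/2}{q}^2$ | 4 | 9 | 100 | 3136 | $9.0\times10^6$ |

**Table 2.** Random responses replaced by one selected response in Theorem 5.

| $n/N$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $M/n$ | 1.86 | 4.39 | 8.45 | 12.7 |

Table 2 also shows why the weights must be optimized together with the allocation. Suppose one keeps the full-data weights $\eta(x')=\sum_j\ell_jx_jx'_j$ and only chooses sampling probabilities. By Cauchy–Schwarz, the inverse-probability noise variance is at least $\sigma^2\|\eta\|_{L^1}^2/n$. Since $\eta$ is normal, this corresponds to $M/n\le(\mathbb E|Z|)^{-2}\approx1.57$, however large $N$ is.

## 5 Discussion

The results identify the optimal pointwise selection and its risk, with four limitations.

1. The budget counts responses, not arithmetic operations, and the program (1) can be large.
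2. The rules use $r$, $\sigma$ and $\pi$. Adaptation to unknown values is not studied.
3. For a general design, exactness is proved for $\mathcal B$. For $\mathcal R$ it needs the condition in Theorem 2(b), and otherwise we have a factor of at most 15.
4. Theorems 3 and 4 assume a uniform design on the torus. The function $\Psi$ is given by a convex variational problem, not in closed form.

## References

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186, 2021.

Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under review, n.d.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

A. Backurs, A. Blum, and N. Gupta. Active local learning. *COLT*, 2020.

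J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18, 1990.

S. Efromovich. On nonparametric regression for IID observations in a general setting. *Annals of Statistics*, 24, 1996.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

R. Gramacy and D. Apley. Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics*, 24, 2015.

S. Heinrich. Randomized complexity of mean computation and the adaption problem. *Journal of Complexity*, 2024.

J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: theory and applications. *NeurIPS*, 2024.

I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.

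P. Mathé. A minimax principle for the optimal error of Monte Carlo methods. *Constructive Approximation*, 9, 1993.

M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Annals of Statistics*, 13, 1985.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 1980.

L. Pronzato and H. Wang. Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference*, 212, 2021.

A. Rudi, L. Carratino, and L. Rosasco. FALKON: an optimal large scale kernel method. *NeurIPS*, 2017.

C.-E. Särndal, B. Swensson, and J. Wretman. *Model Assisted Survey Sampling*. Springer, 1992.

Y. Song. Label geometry and certified kernel subset refitting. arXiv:2611.36782, 2026.

A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

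M. Stein, Z. Chi, and L. Welty. Approximating likelihoods for large spatial data sets. *Journal of the Royal Statistical Society B*, 66, 2004.

E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

H. Wang, M. Yang, and J. Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114, 2019.

H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113, 2018.

G. Wasilkowski. Information of varying cardinality. *Journal of Complexity*, 2, 1986.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

H. Wynn. Optimum submeasures with applications to finite population sampling. In *Statistical Decision Theory and Related Topics III*, 1982.

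Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression. *Journal of Machine Learning Research*, 16, 2015.

## A Proof of Theorem 1

We use the minimax theorem of Fan (1953) in the following form. Suppose a real function is convex in its first argument on a convex set, and affine and continuous in its second argument on a compact convex set. Then $\inf\max=\max\inf$. The set $\mathcal S$ is weak-* compact, and $\Sigma\mapsto\operatorname{tr}(\Sigma B)$ is weak-* continuous for every compact operator $B$.

### A.1 Lower bounds

Fix a rule and a test point $x$, and draw $f_0\sim N(0,\Sigma)$. Put $v=\min_{|S|=n}v_\Sigma(x,S)$.

Condition on the randomization and on the responses read. Each selection is a function of earlier observations, so the posterior is the same as if the selected set $S$ had been fixed in advance. Thus $f_0(x)$ is conditionally normal with variance $v_\Sigma(x,S)\ge v$.

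A centred normal variable is more likely to fall in a centred interval than in any translate of it. Hence the error $D=\hat f(x)-f_0(x)$ satisfies $\mathbb P(D^2>u)\ge\mathbb P(vZ^2>u)$ for all $u$. For any event $A$ with $\mathbb P(A^c)\le\delta$,
$$\mathbb E[D^2;A]\ge\int_0^\infty\{\mathbb P(vZ^2>u)-\delta\}_+\,du=v\{1-L(\delta)\}.\tag{3}$$
Taking $\delta=0$ and integrating over $x$ gives $\mathcal B\ge\Gamma(\Sigma)$.

For the ball, use the prior $N(0,c\Sigma)$ with $c\le1$, and take $A=\{\|f_0\|\le r\}$. The definition of $v_\Sigma$ gives $\Gamma(c\Sigma)\ge c\Gamma(\Sigma)$. Therefore
$$\mathcal R\ge c\{1-L(\delta)\}\Gamma(\Sigma).$$

For $\Sigma\in\mathcal S$, Markov's inequality allows $c=\delta=1/4$. Since $1-L(1/4)>0.27$, we get $\mathcal R\ge\Gamma(\Sigma)/15$.

For $\Sigma\in\mathcal S_m$ take $c=1-m^{-1/3}$. We have $\operatorname{Var}\|f_0\|^2\le2\operatorname{tr}\Sigma^2\le2r^4/m$, so Chebyshev's inequality allows $\delta=\min(1,2m^{-1/3})$. This gives $\kappa_m=c\{1-L(\delta)\}\to1$.

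### A.2 Upper bound

Consider rules that draw a vector $w(x)$ with at most $n$ nonzero entries, independently of the responses, and return $\sum_iw_i(x)y_i$. Require the weights of each rule to be uniformly bounded. Then
$$\mathrm{IMSE}(f_0)=\langle f_0,Bf_0\rangle+\sigma^2U,\qquad B=\int\mathbb E\,\Delta_{x,w}\otimes\Delta_{x,w}\,d\pi,\qquad U=\int\mathbb E|w|^2d\pi,$$
and $B$ has finite trace. Mixing two rules shows that the attainable pairs $(B,U)$ form a convex set. Hence
$$\mathcal B\le\inf_{(B,U)}\{r^2\|B\|_{\rm op}+\sigma^2U\}=\max_{\Sigma\in\mathcal S}\ \inf_{(B,U)}\{\operatorname{tr}(\Sigma B)+\sigma^2U\}.$$

For fixed $\Sigma$, choose at each $x$ the best subset and its minimizing weights. Replace the weights by zero wherever they exceed a large bound. Since $\langle\varphi(x),\Sigma\varphi(x)\rangle$ is integrable, dominated convergence shows that the inner infimum is $\Gamma(\Sigma)$. Together with A.1, this proves the theorem. ∎

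## B Proof of Theorem 2

### B.1 Saddle point and lower bounds

The function $Q_n$ is convex, being a partial minimum of a jointly convex function. It satisfies $|w|^2\le Q_n(w)\le(N/n)|w|^2$. The objective in (1) is therefore convex, continuous and coercive on $L^2(\pi;\mathbb R^N)$, and it has a minimizer $W^*$. The minimax theorem supplies $\Sigma^*$ such that $(W^*,\Sigma^*)$ is a saddle point.

If $w$ has at most $n$ nonzero entries, then $Q_n(w)=|w|^2$. Using the weights of the best subset at each $x$ gives
$$\Phi=\inf_WF(W,\Sigma^*)\le\Gamma(\Sigma^*).$$
Theorem 1 now yields the lower bounds in (a) and (b).

### B.2 Risk of Algorithm 1

Choose $n_*$ so that $n_1\ge n/2$. Write $\lambda=n_0^{-1/2}$ and $u_i=T^{1/2}(T+\lambda I)^{-1}\varphi(X_i)$. Then $\|u_i\|^2\le1/(4\lambda)$ and $|f_0(X_i)|\le\|f_0\|$.

The pilot has mean $(T+\lambda I)^{-1}Tf_0$. The squared bias of $T^{1/2}\tilde f$ is thus at most $\lambda\|f_0\|^2/4$. Applying (2) in each coordinate of an orthonormal basis, its variance is at most
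$$n_0^{-2}\sum_{i\notin J}n_0\mu_i\{\sigma^2+2f_0(X_i)^2\}\|u_i\|^2\le\frac{\sigma^2+2\|f_0\|^2}{4\lambda n_0}.$$
Hence
$$\mathbb E\sum_{i\notin J}\mu_i\{\tilde f(X_i)-f_0(X_i)\}^2\le n_0^{-1/2}(\sigma^2+\|f_0\|^2).\tag{4}$$

Put $V'=(n/n_1)V(W)$, so that $\int w_i^2/p_i'\,d\pi=V'\mu_i$. The prediction error is $D_1+D_2$, where
$$D_1=-\langle f_0,\Delta_{x,w}\rangle+\sum_i\frac{w_i\delta_i\epsilon_i}{q_i},\qquad 
D_2=\sum_{i\notin J}w_i\Big(\frac{\delta_i}{q_i}-1\Big)(f_0-\tilde f)(X_i).$$
The noise is independent of $\delta$, and $q_i\ge p_i'$. Therefore
$$\int\mathbb ED_1^2\,d\pi\le\gamma(W)\|f_0\|^2+\sigma^2V'.$$
The vector $\delta$ is also independent of $\tilde f$. Conditioning on $\tilde f$ and using (2) and (4) gives
$$\int\mathbb ED_2^2\,d\pi\le2V'n_0^{-1/2}(\sigma^2+\|f_0\|^2).$$

Now average over any prior with $\mathbb E\|f_0\|^2\le r^2$ and apply Minkowski's inequality. The Bayes risk is at most
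$$\frac n{n_1}\big\{1+\sqrt2\,n_0^{-1/4}(1+r/\sigma)\big\}^2\Phi .$$
Since $n/n_1\le1+8n^{-1/5}$ and $n_0^{-1/4}\le n^{-1/5}$, part (a) follows.

### B.3 The threshold rule

Since $W^*$ minimizes $F(\cdot,\Sigma^*)$, for almost every $x$ the pair $(w^*,p^*)$ minimizes
$$\langle\Delta_{x,w},\Sigma^*\Delta_{x,w}\rangle+\sigma^2\sum_iw_i^2/p_i .$$
Write $C_i=C_x(X_i)$. Differentiating in $w_i$ when $p_i^*>0$ gives $w_i^*=p_i^*C_i/\sigma^2$. This identity also holds when $p_i^*=0$.

Suppose that $p_i^*>0$, $p_j^*<1$ and $|C_j|>|C_i|$. Move mass $\theta$ from $p_i$ to $p_j$, keeping $w_l=p_lC_l/\sigma^2$ with the numbers $C_l$ fixed. The second term of the objective changes by $\theta(C_j^2-C_i^2)/\sigma^2$. The first changes by $-2\theta(C_j^2-C_i^2)/\sigma^2+O(\theta^2)$. The total is negative for small $\theta$, which is a contradiction.

Part (c) follows with $\tau_x=\inf\{|C_i|:p_i^*>0\}$. ∎

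## C Two Lemmas for Random Designs

For $a\in L^2(\pi)$ put $\Delta_{x,a}=\varphi(x)-\int a\varphi\,d\pi$ and
$$Q(a)=\inf\Big\{\int\frac{a^2}{\nu}\,d\pi:\ 0\le\nu\le N,\ \int\nu\,d\pi\le n\Big\}.$$

**Lemma 1.** *For $\Sigma\in\mathcal S_m$,*
$$\mathcal R(n,N)\ge\kappa_m\int\inf_a\big\{\langle\Delta_{x,a},\Sigma\Delta_{x,a}\rangle+\sigma^2Q(a)\big\}\,d\pi(x).$$
*The same bound holds for $\mathcal R_{\rm NN}$ with $Q(a)$ replaced by $\int a^2/\nu_x\,d\pi$, where $\nu_x$ is the intensity of the $n$ nearest neighbours of $x$.*

*Proof.* Apply A.1 conditionally on the covariates. It remains to bound $\mathbb E\,v_\Sigma(x,S)$ from below, where $S$ is the best subset or the set of nearest neighbours.

Let $w$ be the minimizing weights on $S$. Define densities $\nu$ and $a$ by
$$\int g\nu\,d\pi=\mathbb E\sum_{i\in S}g(X_i),\qquad \int ga\,d\pi=\mathbb E\sum_{i\in S}w_ig(X_i).$$
Then $\nu\le N$ and $\int\nu\,d\pi=n$. Cauchy–Schwarz gives
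$$\Big(\int ga\,d\pi\Big)^2\le\mathbb E|w|^2\int g^2\nu\,d\pi$$
for all bounded $g$. Hence $\int a^2/\nu\,d\pi\le\mathbb E|w|^2$. Finally, $\Delta_{x,a}=\mathbb E\Delta_{x,w}$, so Jensen's inequality handles the quadratic form. ∎

**Lemma 2.** *Consider the model of Section 3.2 or 3.3, with $k=2s/d$ in the former. Fix $0<\varepsilon<1/3$. Let $a_x\in L^2(\pi)$ and $0\le p_x\le1$ satisfy $N\int p_x\,d\pi\le n$ for every $x$. Then there is a rule with budget $n$ such that, for $\|f_0\|\le r$,*
$$\mathrm{IMSE}\le\int\langle f_0,\Delta_{x,a_x}\rangle^2d\pi+\frac1{1-3\varepsilon}\,\mathbb E\iint\frac{a_x^2\{\sigma^2+(f_0-\tilde f)^2\}}{Np_x}\,d\pi\,d\pi(x)+Ce^{-cn}.$$
*Here $\tilde f$ does not depend on $x$, and $\mathbb E\|f_0-\tilde f\|_{L^2}^2\le Cn^{-k/(k+1)}$. The constants depend only on $\varepsilon$ and the model.*

*Proof.* Use the first $n_0=\lfloor\varepsilon n\rfloor$ observations to estimate the leading $J=\lceil n^{1/(k+1)}\rceil$ eigenfunction coefficients by sample averages. Let $\tilde f$ be the resulting series. The eigenfunctions and $f_0$ have uniformly bounded fourth moments, so its error is at most $C(J^{-k}+J/n_0)$.

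Select each of the other $N'=N-n_0$ points independently with probability $q_x(X_i)=(1-2\varepsilon)p_x(X_i)$. Return
$$\int a_x\tilde f\,d\pi+\frac1{N'}\sum_{i\text{ selected}}\frac{a_x(X_i)\{y_i-\tilde f(X_i)\}}{q_x(X_i)}.$$
Given $\tilde f$, this has mean $\int a_xf_0\,d\pi$. Its variance is at most
$$\int\frac{a_x^2\{\sigma^2+(f_0-\tilde f)^2\}}{N'q_x}\,d\pi,$$
and $N'q_x\ge(1-3\varepsilon)Np_x$.

If more than $n-n_0$ points are selected, read none of them and return $0$. By Chernoff's bound this has probability at most $e^{-cn}$, uniformly in $x$. It adds at most $e^{-cn}\|f_0\|_{L^2}^2$ to the risk. ∎

## D Proof of Theorem 3

Put $h=N^{-1/(2s+d)}$ and $t_N=n/(Nh^d)$. Note that $Nh^d=h^{-2s}$.

### D.1 Properties of $\Psi$

**Norm bounds.** Cauchy–Schwarz and the choice $u=\min(1,t|G|/\|G\|_1)$ give
$$\max\{\|G\|_2^2,\ \|G\|_1^2/t\}\le Q_t(G)\le\|G\|_2^2+\|G\|_1^2/t.\tag{5}$$
For finite $t$, the functional $Q_t^{1/2}$ is convex and homogeneous. It is therefore a continuous norm on $L^1\cap L^2$. Also $Q_t\le Q_{t'}\le(t/t')Q_t$ for $t'<t$.

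**Semicontinuity.** We have $\int G^2/u=\sup_g\int(2Gg-g^2u)$, where $g$ ranges over bounded functions with compact support. Hence $\int G^2/u$ is lower semicontinuous under weak $L^2$ convergence of $G$ and weak-* convergence of $u$. The constraints on $u$ are preserved in the limit. The sublevel sets of $b$ are closed and convex, so $b$ is weakly lower semicontinuous too.

It follows that a minimizing pair $(G,u)$ exists for each $t$. Joint convexity shows that $\Psi$ is convex, and it is clearly nonincreasing.

**Regularization.** Let $\chi$ be smooth and even, with $0\le\chi\le1$. Let it equal $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. For $G\in L^1\cap L^2$ with $\int G=1$ and $\varepsilon<1/2$, define
$$\hat G_\varepsilon(\omega)=\chi(\varepsilon\omega)\hat G(\omega)+\chi(\omega/\varepsilon)\{1-\hat G(\omega)\}.\tag{6}$$
The function $\hat G_\varepsilon$ is continuous, compactly supported and equal to $1$ near the origin. So $G_\varepsilon$ is bounded and $b(G_\varepsilon)<\infty$.

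The first term in (6) is the transform of a convolution of $G$ with an approximate identity. The inverse transform of the second term has $L^1$ norm at most
$$\int|G(z)|\,\|\check\chi-\check\chi(\cdot-\varepsilon z)\|_1\,dz\to0,$$
and its $L^2$ norm also tends to zero. Hence $G_\varepsilon\to G$ in $L^1\cap L^2$.

Suppose $b(G)<\infty$. For $|\omega|\le1/\varepsilon$ we have $|1-\hat G_\varepsilon|\le|1-\hat G|$. Elsewhere $|1-\hat G_\varepsilon|\le1+\|G\|_1$. Since $b(G)>0$, it follows that $b(G_\varepsilon)\le b(G)$ for small $\varepsilon$.

**Small $t$.** A finite objective forces $G\in L^1$ and $\int G=1$. By (5), $t\Psi(t)\ge\sigma^2$.

Conversely, apply (6) to a normal density. For small $t$, the choice $u=t|G_\varepsilon|/\|G_\varepsilon\|_1$ is admissible. It gives
$$t\Psi(t)\le t\,r^2b(G_\varepsilon)^2+\sigma^2\|G_\varepsilon\|_1^2.$$
Letting $t\to0$ and then $\varepsilon\to0$ gives $t\Psi(t)\to\sigma^2$.

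**Large $t$.** For $t=\infty$ the objective is strictly convex. Minimizing $|\hat G|$ pointwise for a given $b$ shows that its unique minimizer has transform $P(\omega)=(1-b_*|\omega|^s)_+$ for some $b_*>0$.

Approximate $P$ in $L^2$ by smooth, even, compactly supported functions lying between $P$ and $1$. Their inverse transforms are integrable and have $b\le b_*$. By (5), $\Psi(t)\to\Psi(\infty)$.

Suppose $\Psi(t)=\Psi(\infty)$ for a finite $t$. A minimizing pair then has $\hat G=P$ and $\int G^2/u=\int G^2$. This $G$ is real analytic, so it is nonzero almost everywhere. Hence $u=1$ almost everywhere, contradicting $\int u\le t$.

### D.2 Lower bound

Let $t_N\to t\in(0,\infty]$ and fix $m$. Use priors that are diagonal in the Fourier basis, with eigenvalues $\vartheta_j=\vartheta_{-j}$. The integrand in Lemma 1 is then independent of $x$, and it equals
$$\inf_a\Big\{\sum_j\vartheta_j\lambda_j|1-\hat a_j|^2+\sigma^2Q(a)\Big\},$$
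where $\hat a_j$ are the Fourier coefficients of $a$.

Maximize over $0\le\vartheta_j\le r^2/m$ with $\sum\vartheta_j\le r^2$. This set is weak-* compact in $\ell^1$. The symmetry condition costs nothing because $a$ is real. The minimax theorem gives
$$\mathcal R(n,N)\ge\kappa_m\inf_a\{r^2\beta_m(a)+\sigma^2Q(a)\},\tag{7}$$
where $\beta_m(a)$ is the average of the $m$ largest numbers $\lambda_j|1-\hat a_j|^2$.

Take pairs $(a,\nu)$ within $o(h^{2s})$ of this infimum. On $[-1/2,1/2)^d$ write
$$a(y)=h^{-d}G_N(y/h),\qquad \nu(y)=Nu_N(y/h),$$
and extend $G_N$ and $u_N$ by zero. With $\omega_j=2\pi hj$,
$$\int\frac{a^2}{\nu}=h^{2s}\int\frac{G_N^2}{u_N},\qquad\int u_N\le t_N,\qquad\hat a_j=\hat G_N(\omega_j).\tag{8}$$

Pass to a subsequence along which the objective divided by $h^{2s}$ converges to its lower limit, which we may assume finite. Along a further subsequence, $G_N\rightharpoonup G$ in $L^2$, $u_N\to u$ weak-*, and $h^{-2s}\beta_m(a)\to\beta^2$. By semicontinuity,
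$$Q_t(G)\le\liminf\int G_N^2/u_N.$$
It remains to show that $b(G)\le\beta$.

Let $H_N$ equal $\hat G_N(\omega_j)$ on the lattice cell centred at $\omega_j$. Parseval's identity on the cube of side $1/h$ gives $\|H_N\|_2^2=(2\pi)^d\|G_N\|_2^2$. For $g\in C_c^\infty$ and large $N$, it also gives
$$(2\pi h)^d\sum_j\hat G_N(\omega_j)\overline{\hat g(\omega_j)}=(2\pi)^d\int G_N\bar g .$$
The step functions built from $\hat g$ converge to $\hat g$ in $L^2$. Therefore $H_N\rightharpoonup\hat G$.

All but $m$ indices satisfy $\lambda_j|1-\hat a_j|^2\le\beta_m(a)$. On a compact set away from the origin, this gives
$$|1-H_N(\omega)|\le\{\beta+o(1)\}|\omega|^s$$
outside a set of measure at most $m(2\pi h)^d$. The exceptional set contributes $o(1)$ to integrals, because $H_N$ is bounded in $L^2$. Thus
$$\Big|\int_E(1-\hat G)\Big|\le\beta\int_E|\omega|^s$$
for every closed ball $E$ that avoids the origin. Lebesgue differentiation yields $b(G)\le\beta$.

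Letting $m\to\infty$ in (7) proves $\liminf h^{-2s}\mathcal R(n,N)\ge\Psi(t)$.

### D.3 Upper bound

Let $t_N\to t\in(0,\infty)$. Take a minimizer $G$ for $\Psi(t)$ and form $G_\varepsilon$ by (6). Let $a$ be the periodization of $h^{-d}G_\varepsilon(\cdot/h)$, so that $\hat a_j=\hat G_\varepsilon(\omega_j)$. We have $\hat a_j=1$ for $|j|\le\varepsilon/(2\pi h)$. Consequently, for small $\varepsilon$,
$$\sup_j\lambda_j|1-\hat a_j|^2\le\{1+o(1)\}h^{2s}b(G)^2 .$$

Define $G_N$ from $a$ as in D.2. Then $G_N\to G_\varepsilon$ in $L^1$. Parseval's identity and convergence of Riemann sums give $\|G_N\|_2\to\|G_\varepsilon\|_2$. Hence $G_N\to G_\varepsilon$ in $L^2$ as well, and $Q_{t_N}(G_N)\to Q_t(G_\varepsilon)$.

Choose $\nu$ attaining $Q(a)$. Apply Lemma 2 with $a_x=a(\cdot-x)$ and $p_x=\nu(\cdot-x)/N$. By translation invariance, the double integral in that lemma equals
$$Q(a)\{\sigma^2+\|f_0-\tilde f\|_{L^2}^2\}.$$
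Use (8), let $N\to\infty$, and then let both small parameters tend to zero. This gives $\limsup h^{-2s}\mathcal R(n,N)\le\Psi(t)$.

### D.4 All budgets

It suffices to treat subsequences with $t_N\to t\in[0,\infty]$. The case $0<t<\infty$ follows from D.2, D.3 and the continuity of $\Psi$.

If $t=\infty$, use D.2 for the lower bound. For the upper bound, reduce the budget to $\lfloor t'Nh^d\rfloor$, apply D.3, and let $t'\to\infty$.

If $t=0$, then $h^{2s}\Psi(t_N)\sim\sigma^2/n$. The ball contains all constants in a fixed interval. Estimating such a constant from $n$ normal observations has minimax risk $\{1+o(1)\}\sigma^2/n$, which gives the lower bound.

For the upper bound, keep only $N'=\lfloor(n/t')^{(2s+d)/(2s)}\rfloor$ observations. Eventually $n\le N'\le N$. By D.3 the risk is at most $\{1+o(1)\}t'\Psi(t')/n$. Now let $t'\to0$. ∎

## E Proof of Theorem 4

Let $B_t\subset\mathbb R^d$ be the centred ball of volume $t$, and put
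$$\Psi_{\rm NN}(t)=\inf\{r^2b(G)^2+\sigma^2\|G\|_2^2:\ \operatorname{supp}G\subset B_t\}.$$
Repeat D.2 with the nearest neighbour version of Lemma 1. The rescaled intensity $u_N(z)$ is the probability that fewer than $n$ of the other $N-1$ points are closer to $x$ than $x+hz$. By the law of large numbers it tends to zero outside $B_t$. The weak limit $G$ is therefore supported in $B_t$, and
$$\liminf h^{-2s}\mathcal R_{\rm NN}(n,N)\ge\Psi_{\rm NN}(t).$$
By Theorem 3 we may take $\rho=\Psi_{\rm NN}/\Psi$.

### E.1 Small budgets

If $G$ has compact support and $b(G)<\infty$, the derivatives of $1-\hat G$ of order less than $s$ vanish at the origin. Hence $\int GP=P(0)$ for all polynomials $P$ of degree at most $2q$. This gives
$$\|G\|_2^2\ge P(0)^2\Big/\int_{B_t}P^2 .$$

Let $\alpha=d/2-1$, and let $R_t$ be the radius of $B_t$. The Jacobi polynomials $P_j^{(\alpha,0)}(1-2|z|^2/R_t^2)$ are orthogonal on $B_t$. Their value at the origin is $\binom{j+\alpha}{j}$, and their squared norm is $t(\alpha+1)/(2j+\alpha+1)$. Optimizing over their span for $j\le q$ gives
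$$t\|G\|_2^2\ge\sum_{j=0}^q\frac{2j+\alpha+1}{\alpha+1}\binom{j+\alpha}{j}^2=\binom{q+d/2}{q}^2,$$
where the sum telescopes. Since $t\Psi(t)\to\sigma^2$, the bound on $\liminf_{t\to0}\rho(t)$ follows.

### E.2 Strict inefficiency

Let $G$ attain $\Psi_{\rm NN}(t)$; it exists by weak compactness. We first show that $G$ is continuous in the interior of $B_t$.

For real $g\in L^2$ supported in $B_t$, compare the objective at $G$ and at $G\pm\theta g$, and let $\theta\to0$. This gives
$$\sigma^2\Big|\int Gg\Big|\le r^2b(G)\sup_\omega\frac{|\hat g(\omega)|}{|\omega|^s}.\tag{9}$$
Choose $\zeta\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\zeta_\varepsilon=\varepsilon^{-d}\zeta(\cdot/\varepsilon)$. Apply (9) with $g=(\zeta_\varepsilon-\zeta_{2\varepsilon})(z-\cdot)$. On any compact subset of the interior, for small $\varepsilon$,
$$|G*\zeta_\varepsilon-G*\zeta_{2\varepsilon}|\le C\varepsilon^s.$$
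The continuous functions $G*\zeta_{2^{-l}}$ thus converge locally uniformly there. They also converge to $G$ in $L^2$, so $G$ has a continuous version.

Since $s>2$, we have $\int G=1$ and $\int|z|^2G(z)\,dz=0$. Hence $G$ takes both signs, and it vanishes at some interior point. Let $E$ be a ball of volume $2\theta$ around that point. Put $u=1/2$ on $E$ and $u=1$ on $B_t\setminus E$. Then $\int u=t-\theta$, and
$$\Psi(t-\theta)\le\Psi_{\rm NN}(t)+\sigma^2\int_EG^2=\Psi_{\rm NN}(t)+o(\theta).$$

On the other hand, $\Psi$ is convex and $\Psi(t')<\Psi(t)$ for some finite $t'>t$. So there is $c>0$ with $\Psi(t-\theta)\ge\Psi(t)+c\theta$. Taking $\theta$ small yields $\Psi_{\rm NN}(t)>\Psi(t)$. ∎

## F Proof of Theorem 5

Write $p=n/N$. Since $L(p)\ge p$, we have $M\ge n\to\infty$.

### F.1 Lower bound

A linear function $g(x')=\sum_jc_jx'_j$ is normal with variance $|c|^2$. Among intensities with $0\le\nu\le N$ and $\int\nu\,d\pi\le n$, the integral $\int g^2\nu\,d\pi$ is largest when $\nu=N$ on $\{|g|\ge z_p|c|\}$. Hence $\int g^2\nu\,d\pi\le M|c|^2$.

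For $a\in L^2(\pi)$ take $c_j=\int a(x')x'_j\,d\pi(x')$. Then $\int ag\,d\pi=|c|^2$, and Cauchy–Schwarz gives $Q(a)\ge|c|^2/M$.

Let $\Sigma$ be diagonal in the basis $\sqrt{\lambda_j}\,x_j$ of $\mathscr H_K$, with eigenvalues
$$\vartheta_j=\frac{\sigma^2\ell_j(1-\ell_j)}{M\gamma}.$$
These sum to $r^2$. As $M\to\infty$ we have $\gamma\to0$, and $\lambda_j\asymp j^{-k}$ implies $\sum_j\ell_j(1-\ell_j)\to\infty$. Thus $\max_j\vartheta_j/r^2\to0$, and $\Sigma\in\mathcal S_m$ with $m\to\infty$.

Moreover, $\vartheta_j\lambda_j=(\sigma^2/M)\ell_j/(1-\ell_j)$. The integrand in Lemma 1 is therefore at least
$$\inf_c\sum_j\Big\{\vartheta_j\lambda_j(x_j-c_j)^2+\frac{\sigma^2c_j^2}{M}\Big\}=\frac{\sigma^2}{M}\sum_j\ell_jx_j^2 .$$
Integrating over $x$ gives $\mathcal R(n,N)\ge\{1-o(1)\}\mathcal P(M)$.

### F.2 Upper bound

Put $\eta_x(x')=\sum_j\ell_jx_jx'_j$ and $\varrho_x^2=\sum_j\ell_j^2x_j^2$. Apply Lemma 2 with
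$$p_x=\mathbf 1\{|\eta_x|\ge z_p\varrho_x\},\qquad a_x=\eta_xp_x/L(p).$$

Every linear function is a multiple of $\eta_x$ plus an independent centred normal variable. Hence $\int a_xf_0\,d\pi=\int\eta_xf_0\,d\pi$. The integrated squared bias is thus at most
$$r^2\sup_j\lambda_j(1-\ell_j)^2\le r^2\gamma.$$

Apply the same decomposition to $f_0-\tilde f$, and use $\mathbb E[Z^4;|Z|\ge z]\le C(1+z^2)\,\mathbb E[Z^2;|Z|\ge z]$. This gives
$$\int\frac{a_x^2\{\sigma^2+(f_0-\tilde f)^2\}}{Np_x}\,d\pi\le\frac{\varrho_x^2}{M}\big\{\sigma^2+C(1+z_p^2)\|f_0-\tilde f\|_{L^2}^2\big\}.$$
Here $1+z_p^2=O(\sqrt n)$ and $k/(k+1)>1/2$, so the pilot term has expectation $o(1)$. Also $M\le Cn(1+z_p^2)$, so $e^{-cn}=o(\mathcal P(M))$.

Finally, $\int\varrho_x^2\,d\pi=\sum_j\ell_j^2$. Letting $\varepsilon\to0$ in Lemma 2, we obtain
$$\mathcal R(n,N)\le\{1+o(1)\}\Big(r^2\gamma+\frac{\sigma^2}{M}\sum_j\ell_j^2\Big)=\{1+o(1)\}\mathcal P(M).\qquad∎$$
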